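# The exact order of the worst-case tail probability for the supremum of a class of sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $\mathcal F$ be an $L_1$-dense class of centred functions, bounded by 1 and with variance at most $\sigma^2$. Major proved that above a certain level the supremum of the sums $\sum_{j\le n}f(\xi_j)$, $f\in\mathcal F$, satisfies Bennett's inequality up to a constant factor in the exponent. We determine the order of the probability itself. It is at most a binomial tail multiplied by an explicit polynomial factor, for all sample sizes and variances, and with no threshold on the level. For each integer exponent of the class, an example shows that this bound is attained at every level taken by the binomial sum, up to a factor depending only on that exponent.*

## 1. Introduction

This paper gives an upper bound for the tail of the supremum of a class of sums of i.i.d. random variables (Theorem 1), and a lower bound of the same order (Theorem 2). The hypotheses are those of the main theorem of Major [11]. They involve the following notion.

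**Definition.** *A class $\mathcal F$ of measurable functions on $(X,\mathcal X)$ is $L_1$-dense with parameter $D$ and exponent $L$ if, for every probability measure $\nu$ and every $0<\varepsilon\le1$, it is covered by at most $D\varepsilon^{-L}$ open $L_1(\nu)$-balls of radius $\varepsilon$ with centres in $\mathcal F$.*

The letters $K$ and $c$ denote positive universal constants, which may change from line to line. Given $n\ge1$, $0<\sigma\le1$ and a level $0<v\le\sqrt n$, put
$$
p=\frac{\sigma^2}{1+\sigma^2},\qquad k=np+(1-p)\sqrt n\,v\in(np,n],
$$
and let $B$ have the binomial distribution $\mathrm{Bin}(n,p)$. A normalized sum of $n$ independent centred variables with values $1$ and $-\sigma^2$ reaches $v$ with probability $P(B\ge k)$. Put also
$$
I=k\log\frac k{np}+(n-k)\log\frac{n-k}{n-np},\qquad J=\frac{(k-np)^2}k,\qquad
\Psi=\frac{e^{-I}}{\sqrt{1+J(1-k/n)}},
$$
with $0\log0=0$. For integer $k$, the quantity $\Psi$ has the same order as $P(B\ge k)$; see Lemma 2.1.

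**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with distribution $\mu$. Let $\mathcal F$ be a countable $L_1$-dense class with parameter $D\ge1$ and exponent $L\ge1$, whose elements satisfy $|f|\le1$, $\int f\,d\mu=0$ and $\int f^2d\mu\le\sigma^2$. Put $S_n(f)=n^{-1/2}\sum_{j=1}^nf(\xi_j)$. Then for all $0<v\le\sqrt n$*
$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le DK^L\Big(1+\frac{\lambda J}{Lp}\Big)^L\Psi,
\qquad \lambda=\log\Big(e+\frac k{(n-k+L)p}\Big).\tag{1.1}
$$
*If $k$ is an integer, then*
$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le DK^L\Big(1+\frac{\min(\lambda,L)\,J}{Lp}\Big)^LP(B\ge k).\tag{1.2}
$$

**Theorem 2.** *There is a universal constant $K_0$ with the following property. Let $L\ge1$ and $k$ be integers, and let $D\ge K_0^L$. Then there are a distribution $\mu$ and a finite class $\mathcal F$ satisfying the conditions of Theorem 1 for which*
$$
P\Big(\sup_{f\in\mathcal F}S_n(f)\ge v\Big)\ge\frac12\min\Big\{1,\;DK_0^{-L}\Big(1+\frac J{Lp}\Big)^LP(B\ge k)\Big\}.\tag{1.3}
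$$

Let $P^*$ be the supremum of the left-hand side of (1.1) over all admissible $\mu$ and $\mathcal F$. Under the conditions of Theorem 2 we obtain
$$
P^*\asymp\min\big\{1,\;D\,(1+J/p)^L\,P(B\ge k)\big\}.\tag{1.4}
$$
The implied constants depend on $L$ only, and not on $n$, $\sigma$, $v$ or $D$.

Formula (1.4) covers the Gaussian range, the Poissonian range and the transition between them. For instance, if $x=v/\sigma$ lies between $1$ and $\frac12(n\sigma^2)^{1/6}$, the right-hand side has the order
$$
\min\{1,\;D\sigma^{-2L}x^{2L-1}e^{-x^2/2}\}.
$$
If $n$ and $k$ are fixed and $\sigma\to0$, it has the order $\min\{1,D\sigma^{2(k-L)}\}$.

For comparison with [11] we record a weaker form of (1.1). Let $h(x)=(1+x)\log(1+x)-x$.

**Corollary.** *Under the conditions of Theorem 1, for all $v>0$ and $0<\varepsilon<1$,*
$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le D\Big(\frac K{\varepsilon^2\sigma^2}\Big)^L\exp\Big\{-(1-\varepsilon)n\sigma^2h\Big(\frac v{\sqrt n\sigma^2}\Big)\Big\}.\tag{1.5}
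$$

Theorem 1 of [11] gives the bound $C_1\exp\{-C_2\sqrt nv\log(v/\sqrt n\sigma^2)\}$, with some $C_2>0$, when $v$ exceeds a threshold $u(\sigma)$ defined separately in three ranges of $\sigma$. Already (1.5) implies this with $C_1=1$ and any prescribed $C_2<1$. It also implies the extension stated in [11].

Section 2 contains the example proving Theorem 2. Section 3 contains the proofs of Theorem 1 and the Corollary, and Section 4 some comments. We close the introduction by comparing the results with earlier work.

For one function, the bound $e^{-I}$ is due to Hoeffding [10]. The factor missing from such bounds was studied by Talagrand [17], and Bentkus [3] proved the bound $KP(B\ge k)$ for integer $k$. Inequality (1.2) extends Bentkus's estimate, in the i.i.d. case, to a class of functions.

For classes, Alexander [1] and Massart [13] obtained exponents which are asymptotically correct in suitable ranges. The usual method today combines the concentration inequalities of Talagrand [18] and Bousquet [5] with a bound on the expected supremum, such as that of Giné and Koltchinskii [7]. Bahmani [2] keeps the Chernoff deviation of each function and adds a chaining term to the level. Portier [14] gives explicit Bernstein-type bounds for VC-subgraph classes. These estimates lose either in the exponent or in the level, and they do not give the order of $P^*$.

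The closest work is Talagrand's paper [16]. For classes of sets with $L_1$-covering exponent $L$ it gives a bound of order $v^{2L-1}e^{-2v^2}$, with the correct power of $v$. This corresponds to the largest possible variance. Our results have the same precision for real-valued functions under an arbitrary variance constraint, uniformly as $\sigma\to0$, and with the correct dependence on $D$.

## 2. Discussion of sharpness: the proof of Theorem 2

We begin with some standard facts about binomial tails. Put $a=k/n$ and
$$
\theta_*=\log\frac{k(1-p)}{(n-k)p}\in(0,\infty].
$$
Then
$$
1-e^{-\theta_*}=\frac{\sqrt{J/k}}{1-p},\tag{2.1}
$$
$$
\frac J2\le I=\int_p^a\frac{n(a-s)}{s(1-s)}\,ds\le\frac{(k-np)^2}{np(1-p)}.\tag{2.2}
$$
The first inequality in (2.2) follows from $s(1-s)\le a$. The second follows by applying $\log x\le x-1$ in the definition of $I$.

**Lemma 2.1.** *If $0<p\le\frac34$ and $k\in(np,n]$ is an integer, then $c\Psi\le P(B\ge k)\le K\Psi$.*

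*Proof.* The case $k=n$ is clear. Let $k<n$ and $V=k(1-a)$. By Stirling's formula, $P(B=k)$ has the order $e^{-I}(1+V)^{-1/2}$. Moreover,
$$
\frac{P(B=k+j+1)}{P(B=k+j)}=e^{-\theta_*}\Big(1-\frac j{n-k}\Big)\Big(1+\frac{j+1}k\Big)^{-1}.
$$
Summing a geometric series and using (2.1), we get $P(B\ge k)\le Ke^{-I}(J(1-a))^{-1/2}$. Together with Chernoff's bound $e^{-I}$, this gives the upper estimate.

The same identity shows that $P(B=k+j)\ge cP(B=k)$ for $0\le j\le\frac12\min(1/\theta_*,\sqrt V)$. Since $1+1/\theta_*\ge(1-e^{-\theta_*})^{-1}$, there are at least $c\min(\sqrt{k/J},\sqrt{1+V})$ such integers $j$. Finally, $J(1+V)/k\le1+J(1-a)$. ∎

In particular, (2.2) gives, for integer $k\le n$,
$$
P(B\ge k)\ge c\quad\text{if }0<k-np\le2\text{ and }np\ge\tfrac14.\tag{2.3}
$$

In the rest of this section $L$ and $k$ are integers, $\beta=P(B\ge k)$, and $N(A)$ is the number of sample points in $A$.

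**Proposition 2.2.** *There are a probability space and a finite family $\mathcal A$ of sets of measure $p$ whose indicators form an $L_1$-dense class with parameter $K_1^L$ and exponent $L$, and for which*
$$
P\Big(\max_{A\in\mathcal A}N(A)\ge k\Big)\ge K_1^{-L}\min\Big\{1,\Big(1+\frac J{Lp}\Big)^L\beta\Big\}.
$$
*Here $K_1\ge1$ is universal.*

*Proof of Theorem 2 from Proposition 2.2.* The functions $f_A=(1_A-p)/(1-p)$ are centred, bounded by 1, and have variance $\sigma^2$. They form an $L_1$-dense class with parameter $(2K_1)^L$ and exponent $L$. Also, $S_n(f_A)\ge v$ if and only if $N(A)\ge k$.

Take the product of $D'=\lfloor D(2K_1)^{-L}\rfloor$ copies of the probability space. Let $\mathcal F$ consist of the functions $f_A$ applied to each of the coordinates. This class has parameter $D$ and exponent $L$. If $s$ is the probability in Proposition 2.2, then the probability in (1.3) equals $1-(1-s)^{D'}\ge\frac12\min(1,D's)$. For $K_0=4K_1^2$ we have $D'K_1^{-L}\ge DK_0^{-L}\ge1$, and (1.3) follows. ∎

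*Proof of Proposition 2.2.* Put $\kappa=(k-np)/(1-p)$ and $\gamma=L+\frac12$.

**The case $\kappa<\gamma$.** Take $[0,1]$ with Lebesgue measure, and divide $(\frac12,1]$ into cells of a small common length $\zeta<p/L$. Let $\mathcal A$ consist of the unions of $[0,p-L\zeta]$ with $L$ distinct cells.

Given $\nu$ and $\varepsilon$, call a cell heavy if its $\nu$-measure is at least $\varepsilon/(2L)$. Two members of $\mathcal A$ containing the same heavy cells are at distance less than $\varepsilon$. There are at most $2L/\varepsilon$ heavy cells, so $(2e/\varepsilon)^L$ balls suffice to cover $\mathcal A$.

Let $\ell=\min(L,k)$. As $\zeta\to0$, the first $\ell$ sample points fall into distinct cells with probability tending to $2^{-\ell}$. It is therefore enough to show that $P(\mathrm{Bin}(n-\ell,p)\ge k-\ell)\ge c$. This is trivial for $k\le L$. For $k>L$, the condition $\kappa<\gamma$ gives
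$$
(n-L)p>k-L-\tfrac12\ge\tfrac12.
$$
If $k-L>(n-L)p$, we apply (2.3). Otherwise the probability is at least $\frac12$, because a binomial variable reaches the integer part of its mean with probability at least $\frac12$.

**The case $\kappa\ge\gamma$.** Let $X=\mathbb R^L\times[0,1]$, and let $\mu$ be the product of the standard Gaussian and Lebesgue measures. Put $\varphi(t)=\frac14+\frac1{2\pi}\arctan t$. For $|w|\le1$ define the set
$$
A_w=\{(x,u):\ \varphi(\langle w,x\rangle)\le u<\varphi(\langle w,x\rangle)+p\},
$$
which has measure $p$. Let $\eta=\min(1,L/J)$, let $W$ be a maximal $\eta p$-separated subset of the unit ball, and let $\mathcal A=\{A_w:w\in W\}$. Comparison of volumes gives
$$
|W|\ge(\eta p)^{-L}\ge2^{-L}\Big(1+\frac J{Lp}\Big)^L,\qquad
\#\{w'\in W:|w'-w|\le R\}\le\Big(1+\frac{2R}{\eta p}\Big)^L.\tag{2.4}
$$

*Covering numbers.* The sets $H_w=\{(x,u)\in\mathbb R^{L+1}:\varphi(\langle w,x\rangle)\le u\}$ have VC dimension at most $L$. Indeed, shattered points $(x_i,u_i)$ must have $0<u_i<\frac12$. Among $L+1$ of them there is a nontrivial relation $\sum\alpha_ix_i=0$. Then $\sum\alpha_i(\varphi^{-1}(u_i)-\langle w,x_i\rangle)$ does not depend on $w$, which rules out shattering.

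By Haussler's theorem [8], an $\varepsilon$-separated subfamily of a class of VC dimension at most $L$ has at most $e(L+1)(2e/\varepsilon)^L$ members, for any probability measure. Now $A_w$ is the difference of $H_w$ and its translate by $p$ in the last coordinate. Apply Haussler's bound, with $\varepsilon/2$, to the average of $\nu$ and its translate by $-p$. It shows that $\mathcal A$ is $L_1$-dense with parameter $K^L$ and exponent $L$.

*Intersections.* Let $d=|w-w'|>0$ and $\Delta=|\varphi(\langle w,x\rangle)-\varphi(\langle w',x\rangle)|$. We can write $\langle w,x\rangle=\alpha Z+Z'$ and $\langle w',x\rangle=\alpha'Z+Z'$. Here $|\alpha|,|\alpha'|\le1$, $\alpha-\alpha'=d$, the variable $Z$ is standard normal, and $Z'$ is independent of $Z$ with $EZ'^2\le1$. Hence
$$
\Delta\ge\frac{d|Z|}{2\pi(1+2Z^2+2Z'^2)}.
$$
If $\Delta\le\delta$, then either $|Z|\le4\pi(\delta/d)(1+2Z'^2)$ or $|Z|\ge d/(8\pi\delta)$. Thus $P(\Delta\le\delta)\le K\delta/d$. The relative overlap $r=\mu(A_w\cap A_{w'})/p=E(1-\Delta/p)_+$ therefore satisfies
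$$
r\le Kp/d,\qquad 1-r\ge c\min(1,d/p).\tag{2.5}
$$

*The second moment.* Write $N=N(A_w)$ and $N'=N(A_{w'})$. We shall prove that for each $w\in W$
$$
\sum_{w'\in W}P(N\ge k,\,N'\ge k)\le K^L\beta(1+|W|\beta).\tag{2.6}
$$
The Cauchy–Schwarz inequality then gives
$$
P\Big(\max_{w\in W}N(A_w)\ge k\Big)\ge K^{-L}\frac{|W|\beta}{1+|W|\beta},
$$
which proves the proposition by (2.4).

The summand in (2.6) is a function $\Pi(r)$ of the overlap, and $\Pi(p)=\beta^2$. This function is nondecreasing: its derivative is $np$ times an expectation of the mixed second difference of $(i,j)\mapsto1_{\{i\ge k\}}1_{\{j\ge k\}}$, which is nonnegative.

Given $N=k'$, the variable $N'-N$ is the difference of independent variables with distributions
$$
\mathrm{Bin}\Big(n-k',\frac{(1-r)p}{1-p}\Big)\quad\text{and}\quad\mathrm{Bin}(k',1-r).
$$
This difference is stochastically decreasing in $k'$. By symmetry,
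$$
\Pi(r)\le2P(N'\ge N\ge k)\le2\beta\chi(r),\qquad\chi(r)=P(N'\ge k\mid N=k).
$$
Put $t=(r-p)/(1-p)$, so that $t\le r$. The terms with $t\le0$ contribute at most $|W|\beta^2$ to (2.6). We divide the other terms into two groups.

*The terms with $t>\frac1{16}$.* For $k'=k$ the two binomial variables above have means at most $(1-r)np$ and exactly $(1-r)k$. The exponential Markov inequality with parameter $\frac12\log(k/np)$ gives
$$
\chi(r)\le\exp\{-(1-r)(\sqrt k-\sqrt{np})^2\}\le e^{-(1-r)J/4}.
$$
By (2.5) these terms have $d\le Kp$, and so $\chi(r)\le e^{-cJd/p}$. If $J\le L$, there are at most $K^L$ of them. If $J>L$, then (2.4) bounds $\sum\chi(r)$ by $\sum_{j\ge0}(2j+3)^Le^{-cLj}\le K^L$.

*The terms with $0<t\le\frac1{16}$.* Put $p_t=p+t(a-p)\le\frac34$ and $\Lambda=(a-p)/p$. Let $I_t$ be the value of $I$ when $p$ is replaced by $p_t$, with $n$ and $k$ fixed. The corresponding value of $J$ is $(1-t)^2J$. We have
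$$
I-I_t=\int_0^t\frac{n(a-p)^2(1-s)}{p_s(1-p_s)}\,ds,\qquad
\kappa\log(1+t\Lambda)=\int_0^t\frac{n(a-p)^2}{p_s(1-p)}\,ds.
$$
Since $(1-s)(1-p)\le1-p_s\le1-p$ and $p_s\ge sa$, it follows that
$$
0\le\kappa\log(1+t\Lambda)-(I-I_t)\le2tJ.\tag{2.7}
$$
Taking $t=\frac1{16}$, and using $\beta\le e^{-I}$ and $I_t\ge(1-t)^2J/2$, we obtain
$$
\beta(1+\Lambda/16)^\kappa\le e^{-J/4}.\tag{2.8}
$$

Given $N=k$, the variable $N'$ is a sum of $n$ independent indicators with total mean $np_t$. By Hoeffding [9, Theorem 4], such a sum reaches an integer $k\ge np_t+1$ with probability at most $P(\mathrm{Bin}(n,p_t)\ge k)$. If $k-np\ge\frac{16}{15}$, this theorem applies, and Lemma 2.1 and (2.7) give
$$
\chi(r)\le K\beta(1+t\Lambda)^\kappa.\tag{2.9}
$$
If $k-np<\frac{16}{15}$, then $\kappa\ge\frac32$ forces $p>\frac14$. In that case (2.9) follows from (2.3).

Next, for $0\le u\le u_0$,
$$
(1+u)^\kappa\le e^{2\gamma}\big(1+(u/u_0)^\gamma(1+u_0)^\kappa\big).\tag{2.10}
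$$
Indeed, if $\kappa\ge2\gamma$, the left-hand side is at most $e^{2\gamma}$ for $u\le2\gamma/\kappa$, and $(1+u)^\kappa u^{-\gamma}$ is increasing for larger $u$. If $\gamma\le\kappa<2\gamma$, use $(1+u)^\kappa\le4^\gamma\max(1,u^\kappa)$.

Relations (2.8)–(2.10), with $u=t\Lambda$ and $u_0=\Lambda/16$, yield
$$
\chi(r)\le K^L(\beta+r^\gamma e^{-J/4}).
$$
Grouping the points $w'$ according to the dyadic size of $d/p$, we get from (2.4) and (2.5)
$$
\sum_{w'\in W}r^\gamma\le(K/\eta)^L\sum_{j\ge0}2^{j(L-\gamma)}\le(K/\eta)^L.
$$
Since $\eta^{-L}e^{-J/4}\le K^L$, relation (2.6) follows. ∎

## 3. Proof of Theorem 1 and its corollary

It suffices to treat the supremum without absolute values, and to apply the result to $\mathcal F$ and $-\mathcal F$. The functions $g=p+(1-p)f$ form an $L_1$-dense class with parameter $D$ and exponent $L$. They satisfy
$$
|g|\le1,\qquad\int g\,d\mu=p,\qquad\int g^2d\mu\le p.
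$$
Put $T(g)=\sum_{j\le n}g(\xi_j)$. We must estimate $P(\sup_gT(g)\ge k)$. By countability, it is enough to bound $P(\max_{g\in\mathcal G}T(g)\ge k-\rho)$ for some fixed $\rho>0$, uniformly over finite subclasses $\mathcal G$.

For $\theta>0$ and $0\le\tau\le e^\theta-1$ put
$$
M=M(\theta)=1-p+pe^\theta,\qquad q_\tau(z)=1+\tau z+(e^\theta-1-\tau)z^2.
$$
Then
$$
\int q_\tau(g)\,d\mu=M-(e^\theta-1-\tau)\Big(p-\int g^2d\mu\Big)\le M.\tag{3.1}
$$
For $|z|\le1$, Taylor's formula gives
$$
q_\theta(z)-e^{\theta z}=\theta^2z^2\int_0^1(1-s)(e^{\theta s}-e^{\theta sz})\,ds\ge\tfrac16\theta^3e^{-\theta}z^2(1-z).\tag{3.2}
$$
Also, $e^{-\theta k}M(\theta)^n=e^{-I}$ at $\theta=\theta_*$, in the sense of a limit if $k=n$.

We treat the cases $\theta_*\le\frac1{10}$ and $\theta_*>\frac1{10}$ separately. In both we introduce an auxiliary sample, weighted in such a way that symmetrization preserves the exponent $I$.

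### The case $\theta_*\le1/10$

We need two lemmas. The first is a version of a partitioning argument of Talagrand [16].

**Lemma 3.1.** *Let $A,L\ge1$. Suppose that, for every $j\ge0$, a finite pseudometric space can be covered by at most $A4^{jL}$ sets of diameter at most $2^{-j}r$. Then it can be partitioned into at most $2A$ cells of diameter at most $4r$, each of which can be covered, for every $j$, by at most $2\cdot8^{jL}$ sets of diameter at most $2^{2-j}r$.*

*Proof.* Identify points at distance zero. Form a net $Z_j$ by taking one point from each set of the $j$-th cover. For some $j_0$, the net $Z_{j_0}$ is the whole space. For $j<j_0$, assign to each point of $Z_{j+1}$ a parent in $Z_j$ at distance at most $2^{-j}r$. The points of $Z_{j_0}$ with a common ancestor in $Z_j$ form a *$j$-block*, of diameter at most $2^{2-j}r$. For $j\ge j_0$ the blocks are the singletons. The blocks are nested, so we can order the space in such a way that all of them are intervals.

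For every $j$, put mass $8^{-jL}$ on the first point of each $j$-block. The total mass is at most $2A$. Let $m(x)\ge1$ be the mass of the points up to and including $x$, and take as cells the level sets of $\lfloor m\rfloor$. A cell is an interval whose points, apart from the first, have total mass less than 1. Fewer than $8^{jL}$ of the $j$-blocks start at these points, and no $0$-block does. ∎

For a function $G$ on $\{-1,1\}^n$, let $\Delta_jG$ be its value at $\varepsilon_j=1$ minus its value at $\varepsilon_j=-1$. Write $\varepsilon^{(j)}$ for $\varepsilon$ with the $j$-th sign reversed. The Euclidean norm is denoted by $|\cdot|$.

**Lemma 3.2.** *Let $\varepsilon_j$ be independent signs with $|E\varepsilon_j|\le\frac14$. Let $Y=\sum_jw_j(\varepsilon_j-E\varepsilon_j)$, where $|w_j|\le1$. Then for every $G\ge0$ and every real $x$,*
$$
(1+|w|)\,E\big[Ge^{-|Y-x|}\big]\le K\Big(EG^2+E\sum_j(\Delta_jG)^2\Big)^{1/2}.
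$$

*Proof.* Put $F=\int_x^Ye^{-|s-x|}ds$. Then $|F|\le1$ and $w_j\Delta_jF\ge2e^{-2}w_j^2e^{-|Y-x|}$. For every function $H$,
$$
E[(\varepsilon_j-E\varepsilon_j)H]=\gamma_jE\Delta_jH,\qquad\gamma_j=\tfrac12\operatorname{Var}\varepsilon_j\in[\tfrac14,\tfrac12].
$$
Moreover, $\Delta_j(FG)=G(\varepsilon)\Delta_jF+F(\varepsilon^{(j)})\Delta_jG$. Therefore
$$
|w|(EG^2)^{1/2}\ge E[YFG]\ge c|w|^2E\big[Ge^{-|Y-x|}\big]-|w|\,E\Big(\sum_j(\Delta_jG)^2\Big)^{1/2}.
$$
Together with $EG\le(EG^2)^{1/2}$, this proves the lemma. ∎

Let $\theta=\theta_*\le\frac1{10}$. Since $k=npe^\theta/M$, formula (2.1) shows that
$$
cnp\theta^2\le J\le Knp\theta^2.\tag{3.3}
$$
Take an independent copy $\xi'_1,\dots,\xi'_n$ of the sample, and denote expectation with respect to it by $E'$. Define
$$
\psi_g=\frac{e^{\theta g}}M,\qquad u_j(g)=\psi_g(\xi_j)-\psi_g(\xi'_j),\qquad w_j(g)=\frac\theta2\big(g(\xi_j)-g(\xi'_j)\big).
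$$
Note that $|u_j(g)|\le\frac14$. We claim that, for every $g$ and every value of the first sample,
$$
E'\Big[(1+|w(g)|)\prod_j(1+u_j(g))\Big]\ge c\sqrt{1+J}\,\prod_j\psi_g(\xi_j).\tag{3.4}
$$

By (3.1) and (3.2), $\delta_g=1-\int\psi_g\,d\mu$ is nonnegative, and
$$
E'\prod_j(1+u_j(g))=\prod_j(\psi_g(\xi_j)+\delta_g).
$$
If $\operatorname{Var}_\mu g\le p/4$, then $p-\int g^2d\mu\ge p/4$, so that $\delta_g\ge cp\theta^2$. The last product is then at least $e^{cJ}\prod_j\psi_g(\xi_j)$, and (3.4) follows.

If $\operatorname{Var}_\mu g>p/4$, normalize $\prod_j(1+u_j(g))$ to a probability density for the second sample. Under the new law the $\xi'_j$ are independent, with densities at least $\frac12$ with respect to $\mu$. Hence $|w(g)|^2$ has mean $m\ge cnp\theta^2$ and variance at most $m$. By Chebyshev's inequality, $1+|w(g)|$ has mean at least $c\sqrt{1+m}$. This proves (3.4) in the second case too.

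Put $T=\max_{g\in\mathcal G}T(g)$. If $T\ge k-1$, then a maximizer $g$ satisfies
$$
\prod_j\psi_g(\xi_j)=e^{I+\theta(T-k)}\ge e^{I-1+\theta|T-k|}.
$$
So (3.4) gives
$$
P(T\ge k-1)\le K\Psi\,E\Phi,\qquad
\Phi=e^{-\theta|T-k|}\max_{g:\,T(g)=T}(1+|w(g)|)\prod_j(1+u_j(g)).\tag{3.5}
$$

Take independent uniform signs $\varepsilon_j$, and exchange $\xi_j$ and $\xi'_j$ whenever $\varepsilon_j=-1$. This does not change $E\Phi$. We fix both samples and estimate the average over the signs. After the exchange, $u_j(g)$ becomes $\varepsilon_ju_j(g)$, the norm $|w(g)|$ is unchanged, and $\theta T(g)$ becomes an affine function of $\varepsilon$ with gradient $w(g)$.

Let $\nu$ be the empirical distribution of the $2n$ points. Define a pseudometric by
$$
d(g,g')^2=2n\theta^2\int(g-g')^2d\nu\le4n\theta^2\int|g-g'|\,d\nu.
$$
By the $L_1$-density, Lemma 3.1 applies to $(\mathcal G,d)$ with
$$
r=\sqrt L,\qquad A=D(1+8n\theta^2/L)^L.
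$$
For a cell $\mathcal C$ put $T_{\mathcal C}=\max_{g\in\mathcal C}T(g)$. If $\mathcal C$ contains a maximizer, then $T=T_{\mathcal C}$. Hence $\Phi\le\sum_{\mathcal C}\Phi_{\mathcal C}$, where
$$
\Phi_{\mathcal C}=e^{-\theta|T_{\mathcal C}-k|}\max_{g\in\mathcal C}(1+|w(g)|)\prod_j(1+\varepsilon_ju_j(g)).
$$
We show that
$$
E_\varepsilon\Phi_{\mathcal C}\le K^L.\tag{3.6}
$$

Fix $g_0\in\mathcal C$. Let $Q$ be the law with density $\prod_j(1+\varepsilon_ju_j(g_0))$ with respect to the uniform law. Under $Q$ the variables $\bar\varepsilon_j=\varepsilon_j-u_j(g_0)$ are independent and centred. Put $\ell_j(g)=\operatorname{artanh}u_j(g)$. Both $|\ell(g)-\ell(g')|$ and $|w(g)-w(g')|$ are at most $Kd(g,g')$.

The function
$$
\varepsilon\mapsto\sum_j\log\frac{1+\varepsilon_ju_j(g)}{1+\varepsilon_ju_j(g_0)}
$$
is affine on the cube, with gradient $\ell(g)-\ell(g_0)$. Its $Q$-mean is nonpositive by Jensen's inequality. It is therefore bounded above by
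$$
R=\max_{g\in\mathcal C}\langle\bar\varepsilon,\ell(g)-\ell(g_0)\rangle.
$$
Write also $\theta(T_{\mathcal C}-k)=Y+R'$, where $Y=\langle\bar\varepsilon,w(g_0)\rangle$. Then $R'$ is a maximum of affine functions with gradients $w(g)-w(g_0)$. With $G=\exp(R+|R'-E_QR'|)$ we get
$$
E_\varepsilon\Phi_{\mathcal C}\le K\sqrt L\,(1+|w(g_0)|)\,E_Q\big[Ge^{-|Y+E_QR'|}\big].\tag{3.7}
$$

We use two standard results, for which see [4]. The first is Dudley's entropy bound for processes with subgaussian increments. With the covers from Lemma 3.1 it gives
$$
E_QR\le K\sum_{j\ge0}2^{-j}\sqrt L\,\sqrt{(j+1)L}\le KL.
$$
The second is Talagrand's convex concentration inequality: a convex $b$-Lipschitz function $H$ of independent $[-1,1]$-valued variables satisfies $P(|H-EH|\ge t)\le Ke^{-ct^2/b^2}$. It applies to $R$ and $R'$ with $b=K\sqrt L$. By the Cauchy–Schwarz inequality, $E_QG^2\le K^L$.

Reversing one sign changes $R$ and $R'$ by at most $K$. Hence
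$$
|\Delta_jG|\le KG(|\Delta_jR|+|\Delta_jR'|),
$$
and $G(\varepsilon)^2Q(\{\varepsilon\})$ changes by at most a constant factor. Charging each edge of the cube to the endpoint at which $R$ is larger, we obtain
$$
E_Q\Big[G^2\sum_j(\Delta_jR)^2\Big]\le KE_Q\Big[G^2\sum_j\big(R(\varepsilon)-R(\varepsilon^{(j)})\big)_+^2\Big]\le KL\,E_QG^2.
$$
In the last step we bounded $R(\varepsilon^{(j)})$ from below by the affine function which attains the maximum at $\varepsilon$. The same estimate holds for $R'$. Thus $E_Q\sum_j(\Delta_jG)^2\le K^L$, and (3.6) follows from (3.7) and Lemma 3.2.

There are at most $2A$ cells. By (3.3), (3.5) and (3.6),
$$
P(T\ge k-1)\le DK^L\Big(1+\frac J{Lp}\Big)^L\Psi.
$$
This proves (1.1) in the present case, and Lemma 2.1 gives (1.2).

### The case $\theta_*>1/10$

Here the denominator of $\Psi$ will come from the number of large summands. For $z\in[-1,1]^n$ put
$$
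m(z)=\#\{i:z_i>\tfrac12\},\qquad s(z)=\sum_i\min(z_i,1-z_i).
$$

**Lemma 3.3.** *For each $\theta\ge\frac1{10}$ there are $\tau_-,\tau_+\in[0,e^\theta-1]$ such that $q_{\tau_\pm}>0$ on $[-1,1]$ and the following holds. Let $\rho>0$ and $\sum_iz_i\ge k-2\rho$. Suppose that either $\tau=\tau_-$ and $s(z)\le10\rho$, or $\tau=\tau_+$ and $s(z)\ge8\rho$. Then*
$$
\sum_i\log q_\tau(z_i)\ge\theta k+c|m(z)-k|-\Gamma\tag{3.8}
$$
*with $\Gamma=K\theta\rho$. If $k$ is an integer and $\rho=\frac1{13}$, one may take $\Gamma=K$.*

*Proof.* Put
$$
U=\sum_{z_i>1/2}(1-z_i),\quad V=\sum_{z_i\le1/2}z_i,\quad d=m(z)-k,\quad x=\sum_iz_i-k+2\rho\ge0.
$$
Then $s=s(z)=U+V$, and
$$
d=x-2\rho-s+2U.\tag{3.9}
$$

Suppose first that $\theta\le20$. Take $\tau_\pm=\theta\pm\delta$, where $\delta>0$ is a small universal constant. For both values of $\tau$,
$$
q_\tau(z)\ge e^{\tau z}\quad(-1\le z\le\tfrac12),\qquad
q_\tau(z)\ge e^{\theta z+2\delta(1-z)}\quad(\tfrac12<z\le1).
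$$
Indeed, for $\delta=0$ formula (3.2) gives these inequalities with margins $cz^2$ and $c(1-z)$. The perturbation changes the differences of the two sides by at most $K\delta z^2$ and $K\delta(1-z)$, respectively. Summing, we get
$$
\sum_i\log q_{\tau_\pm}(z_i)\ge\theta\sum_iz_i\pm\delta s+\delta U\ge\theta k+\delta(x+|s|+U)-K\rho.
$$
By (3.9) this proves both assertions.

Now let $\theta>20$, and take $\tau_-=0$, $\tau_+=\frac32\theta$. The function $(e^{\tau z}-1-\tau z)/z^2$ is nondecreasing in $z$. At $z=\frac12$ it is at most $4e^{3\theta/4}\le e^\theta-1-\tau$. Hence $q_\tau(z)\ge e^{\tau z}$ for $z\le\frac12$. For $\frac12<z\le1$ we have $q_\tau(z)\ge e^\theta z^2\ge e^{\theta-3(1-z)}$. Thus
$$
\sum_i\log q_\tau(z_i)-\theta k\ge\theta d-3U+\tau V.\tag{3.10}
$$

If $\tau=0$ and $s\le10\rho$, then (3.9) gives $0\le2U\le d+12\rho$. The right-hand side of (3.10) is at least $(\theta-\frac32)d-18\rho$, and $d\ge-12\rho$. This proves (3.8). If $k$ is an integer and $\rho=\frac1{13}$, then $d$ is an integer greater than $-1$. So $d\ge0$, and $\Gamma=K$ suffices.

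If $\tau=\frac32\theta$ and $s\ge8\rho$, then $V\ge U-d-2\rho$ and $V\ge8\rho-U$. A convex combination gives
$$
V\ge-\alpha d+(2\alpha-1)U\qquad(0\le\alpha\le\tfrac45).
$$
Choose $\alpha=\frac35$ if $d\ge0$, and $\alpha=\frac45$ if $d<0$. The right-hand side of (3.10) is then at least $\theta|d|/10$. ∎

We also need a standard fact. If $Y$ is a sum of independent indicators, each with mean at most $\frac12$, then
$$
P(Y=m)\le K(1+m)^{-1/2}.\tag{3.11}
$$
If $EY<m/2$, this follows from Chebyshev's inequality. Otherwise it follows by Fourier inversion from $|Ee^{itY}|\le\exp\{-\frac12(1-\cos t)EY\}$.

Choose
$$
\theta=\min\Big\{\theta_*,\ \log\Big(e+\frac k{Lp}\Big)\Big\}.
$$
Then $\frac1{10}\le\theta\le2\lambda$, because $e^\theta\le e+2k/((n-k+L)p)$. If $\theta<\theta_*$, then
$$
I-\theta k+n\log M(\theta)=\int_\theta^{\theta_*}\Big(k-\frac{npe^s}{M(s)}\Big)ds\le\int_\theta^\infty\frac k{pe^s}\,ds\le L.
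$$
So in either case
$$
e^{-\theta k}M^n\le e^{L-I}.\tag{3.12}
$$

Put $\alpha=M/(2e^\theta)\le\frac12$ and $N=\lfloor n/\alpha\rfloor$. We have $npe^\theta/M\le k$, and (2.1) gives $k\le KJ$. Hence
$$
2n\le N\le2k/p\le KJ/p.\tag{3.13}
$$
Since $n<(N+1)\alpha<n+1$, the integer $n$ is the mode of $\mathrm{Bin}(N,\alpha)$. This distribution has variance at most $n$, so Chebyshev's inequality gives
$$
\binom Nn\alpha^n(1-\alpha)^{N-n}\ge c/\sqrt n.\tag{3.14}
$$

Extend the sample to an i.i.d. sequence $\xi_1,\dots,\xi_N$. For an $n$-element set $S\subset\{1,\dots,N\}$, split the event $\{\sum_{i\in S}g(\xi_i)\ge k-\rho\}$ into two parts $F_-(g,S)$ and $F_+(g,S)$, according as $s((g(\xi_i))_{i\in S})\le9\rho$ or not. Fix one of the two signs and omit it from the notation. We have to bound
$$
P_0=P\Big(\bigcup_{g\in\mathcal G}F(g,\{1,\dots,n\})\Big).
$$

Let $\tau$ be the corresponding number from Lemma 3.3, and put $b=q_\tau/(2e^\theta)$. On $[-1,1]$ this function is 1-Lipschitz and takes values in $(0,\frac12]$. By (3.1),
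$$
E\prod_{i>n}\big(1-b(g(\xi_i))\big)\ge(1-\alpha)^{N-n}
$$
for each $g$. Conditioning on the first $n$ points and then using exchangeability, we obtain
$$
\binom Nn(1-\alpha)^{N-n}P_0\le E\sum_{|S|=n}\max_{g\in\mathcal G}1_{F(g,S)}\prod_{i\notin S}\big(1-b(g(\xi_i))\big).\tag{3.15}
$$

Fix all $N$ points. By the $L_1$-density there is a set $Z\subset[-1,1]^N$, with $|Z|\le D(1+N/\rho)^L$, such that every $g$ has some $z\in Z$ with $\sum_i|g(\xi_i)-z_i|\le\rho$. Replacing $g(\xi_i)$ by $z_i$ changes the product in (3.15) by a factor of at most $e^{2\rho}$.

If $F(g,S)$ occurs, then Lemma 3.3 applies to $z_S=(z_i)_{i\in S}$. Since $q_\tau=Mb/\alpha$, it gives
$$
1\le e^\Gamma e^{-\theta k}M^n\alpha^{-n}e^{-c|m(z_S)-k|}\prod_{i\in S}b(z_i).\tag{3.16}
$$

For a fixed $z$, select the indices $i\le N$ independently with probabilities $b(z_i)$. Apply (3.11) separately to the indices with $z_i>\frac12$ and to the remaining ones. We get
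$$
\begin{aligned}
\sum_{|S|=n}e^{-c|m(z_S)-k|}\prod_{i\in S}b(z_i)\prod_{i\notin S}(1-b(z_i))
&\le\sum_{m=0}^n\frac{Ke^{-c|m-k|}}{\sqrt{(1+m)(1+n-m)}}\\
&\le\frac K{\sqrt{(1+k)(1+n-k)}}.
\end{aligned}\tag{3.17}
$$
The last step uses $1+k\le(1+m)(1+|m-k|)$ and the analogous inequality for $n-k$.

Since $J\le k$, we have $(1+k)(1+n-k)\ge n(1+J(1-k/n))$. Combining (3.12) and (3.14)–(3.17), we arrive at
$$
P_0\le Ke^{\Gamma+2\rho+L}\,D\,(1+N/\rho)^L\,\Psi.
$$
By (3.13), the choice $\rho=L/\theta$ proves (1.1). If $k$ is an integer, the choice $\rho=\frac1{13}$ gives the further bound $DK^L(1+J/p)^L\Psi$. The smaller of the two bounds, together with Lemma 2.1, gives (1.2). Theorem 1 is proved. ∎

### Proof of the Corollary

We may assume that $v\le\sqrt n$. We have
$$
\lambda\le2+\log\frac k{np}+\log^+\frac n{n-k+L}.
$$
By (2.2), $J\le2I$. Chebyshev's integral inequality also gives
$$
I\ge\int_p^a\frac{n(a-s)}s\,ds\ge\frac{k-np}2\log\frac k{np}\ge\frac J2\log\frac k{np}.
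$$
The last term in the bound on $\lambda$ is at most $\log4$ if $k\le3n/4$. Otherwise $J\ge n/16$, and this term is at most $n/L\le32I/L$. Hence $\lambda J\le KI(1+I/L)$. The right-hand side of (1.1) is therefore at most
$$
D(K/\sigma^2)^L(1+I/L)^{2L}e^{-I}\le D\Big(\frac K{\varepsilon^2\sigma^2}\Big)^Le^{-(1-\varepsilon)I}.
$$
Finally, Hoeffding's exponent dominates Bennett's, that is, $I\ge n\sigma^2h(v/\sqrt n\sigma^2)$; see [10, Theorem 3]. ∎

*Remark.* Let us verify the claims made about [11]. There $n\ge2$. Put $t=\sqrt nv$ and $x=t/(n\sigma^2)$, and let $C$ be the smallest of the three constants in the threshold $u(\sigma)$. The condition $v\ge u(\sigma)$ has the following consequences.

- If $\sigma^2\le n^{-200}$, then $t\ge C(L+\log D/\log n)$, and so $x\ge C/\sigma$.
- If $\sigma^2>n^{-200}$ and $z=\log n/(n\sigma^2)\ge8$, then $t\ge C(L\log n/\log z+\log D)$, and so $x\ge C\sqrt z$.
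- If $z<8$, then $t\ge C(n\sigma^2+L\log n+\log D)$, and so $x\ge C$.

For large $C$, each case gives $x\ge C$ and $t\log x\ge cC(\log D+L\log\frac2\sigma)$. Since $h(x)\ge x(\log x-1)$, the bound (1.5) is at most $e^{-C_2t\log x}$ for any given $C_2<1$, provided that $C$ is large enough.

Similarly, $h(x)\ge x^2/3$ for $0\le x\le1$. So (1.5) gives the bound $e^{-v^2/4\sigma^2}$ whenever
$$
K\sigma\big(L\log\tfrac2\sigma+\log D\big)^{1/2}\le v\le\sqrt n\sigma^2.
$$
This contains the extension of Theorem 1 in [11].

## 4. Comments on the method and on the remaining questions

Major's proof separates the class into a fine net and small remainders, and estimates the remainders by the main result of [12]. The level has to be shared between the two parts, which costs a constant factor in the exponent. In our proof the covering is applied only after the weighted symmetrizations (3.5) and (3.15). At that stage each function is represented by a probability distribution on the rearrangements of the pooled sample, and each cell costs at most a factor $K^L$.

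Several ingredients are classical. The auxiliary sample goes back to Vapnik and Chervonenkis, and Devroye [6] used a larger auxiliary sample to improve the exponent. The weights $1-b$ in (3.15) are the rejection probabilities of rejection sampling. The sums of maximized likelihoods which we estimate are of the kind introduced by Shtarkov [15]. The quadratic majorant $q_\theta$ comes from the proof of Bennett's inequality. Lemma 3.2 uses the integration by parts familiar from Stein's method, and Section 2 uses the second moment method.

Two questions are not settled here. The first concerns the dependence on $L$ as $L\to\infty$. After truncation at 1, the bounds (1.2) and (1.3) differ by a factor of at most $(K\min(\lambda,L))^L$. This is only exponential in $L$ when $k/(np)$ is bounded and $k/n$ stays away from 1. We do not know whether the factor $\min(\lambda,L)$ in (1.2) is necessary.

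The second concerns non-integer parameters. The upper bound (1.1) holds for all real $L\ge1$ and all levels, but the lower bound is proved only for integer $L$ and $k$. Monotonicity in the level extends (1.4) to non-integer $k$ wherever consecutive binomial tails are comparable. For non-integer $L$, and between two integer levels whose tails are of different orders, we have not determined the order of $P^*$.

## References

[1] K. S. Alexander: Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12**, 1041–1067 (1984)

[2] S. Bahmani: Instance-dependent uniform tail bounds for empirical processes. arXiv:2209.10053

[3] V. Bentkus: On Hoeffding's inequalities. *Ann. Probab.* **32**, 1650–1673 (2004)

[4] S. Boucheron, G. Lugosi, P. Massart: *Concentration Inequalities.* Oxford University Press (2013)

[5] O. Bousquet: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500 (2002)

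[6] L. Devroye: Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* **12**, 72–79 (1982)

[7] E. Giné, V. Koltchinskii: Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34**, 1143–1216 (2006)

[8] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232 (1995)

[9] W. Hoeffding: On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27**, 713–721 (1956)

[10] W. Hoeffding: Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30 (1963)

[11] P. Major: On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv preprint (2014). See also: Sharp tail distribution estimates for the supremum of a class of sums of i.i.d. random variables. *Stochastic Process. Appl.* **126**, 118–137 (2016)

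[12] P. Major: Sharp estimate on the supremum of a class of sums of small i.i.d. random variables. *Stochastic Process. Appl.* **126**, 100–117 (2016)

[13] P. Massart: Rates of convergence in the central limit theorem for empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **22**, 381–423 (1986)

[14] F. Portier: A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719 (2026)

[15] Yu. M. Shtarkov: Universal sequential coding of single messages. *Problems Inform. Transmission* **23**, 175–186 (1987)

[16] M. Talagrand: Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76 (1994)

[17] M. Talagrand: The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 689–702 (1995)

[18] M. Talagrand: New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563 (1996)
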